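# The price of relabelling in likelihood-free Bayesian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-free Bayesian optimization fits a model to labels such as $\mathbb I[y\ge\tau]$ and rewrites all past labels whenever the threshold $\tau$ moves. Existing confidence bounds for these models need the labels to stay fixed. We ask what relabelling costs. Statistically, it costs only constants: we prove a self-normalized inequality that holds simultaneously over any monotone family of labels, with no assumption on densities, covering numbers or the stability of the threshold. It extends kernel-based confidence bounds for nonlinear models to thresholds chosen in hindsight. For optimization, the cost can be severe. We construct a smooth problem on which maximizing the acquisition function at the usual empirical-quantile threshold, exactly or approximately, gives regret at least of order $T/\operatorname{polylog}T$. Choosing the threshold from the new confidence bounds restores a rate of the GP-UCB type.

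## 1 Introduction

Likelihood-free Bayesian optimization (LFBO) learns its acquisition function by supervised learning (Tiao et al., 2021; Song et al., 2022). Each observation is converted into a label by comparison with a threshold, a model is fitted to these labels, and the model is maximized to select the next query. The threshold is usually an empirical quantile of the observations. The label of an early observation therefore depends on all the later ones.

Oliveira (2026) derived confidence bounds for regularized nonlinear models under adaptive sampling by embedding the model class in a reproducing kernel Hilbert space (RKHS). That analysis rests on a martingale, which relabelling destroys. The author expects the effect to be benign, anticipates that proving this will take a stability argument, and restricts the regret analysis to regression. The earlier analysis of kernel classifiers by Oliveira et al. (2022) also fixes the threshold. There is a real obstacle, because the uniform law of large numbers over thresholds fails for adaptively generated data (Rakhlin et al., 2015).

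This paper asks how much damage can be done by choosing the threshold after seeing all the data. We show that realizability, which the existing bounds already assume, removes the obstacle. The self-normalized inequality holds for all thresholds at once, up to universal constants and a term involving the RKHS norm of the selected target (Theorem 3.1). The confidence bound for nonlinear models then extends to every threshold rule, however erratic (Theorem 4.1).

We then turn to regret. Setting the threshold as high as the confidence bounds allow gives a quantile regret bound of order $\Gamma_T\sqrt T$, where $\Gamma_T$ is the usual log-determinant (Theorem 4.2). The empirical quantile has no such guarantee. On one fixed problem, learning its acquisition function well *forces* nearly linear regret (Theorem 4.3).

## 2 Problem setting and background

### 2.1 Adaptive data collection

Let $(\mathfrak F_t)_{t\ge0}$ be a filtration. The query $x_t\in\mathcal X$ is $\mathfrak F_{t-1}$-measurable. The observation $y_t$ is $\mathfrak F_t$-measurable, with conditional law $P_{x_t}$ given $\mathfrak F_{t-1}$. All maps are assumed measurable, and the optimizers used by a policy are assumed to exist.

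Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal H$, norm $\|\cdot\|$ and feature map $\phi(x)=k(\cdot,x)$. For a fixed $\lambda>0$, set

$$V_t=\lambda I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i),\qquad \Gamma_t=\log\det(I+\lambda^{-1}K_t),$$

where $K_t=[k(x_i,x_j)]_{i,j\le t}$. We write $\|h\|_A^2=\langle h,Ah\rangle$. A random variable $\xi$ is *$\sigma^2$-sub-Gaussian*, with $\sigma>0$, if $\mathbb E e^{u\xi}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$. In particular, it is centred.

### 2.2 Models and loss functions

The model class is any set $\mathcal G\subseteq\mathcal H$, and it need not be convex. For a parametric model, $\mathcal H$ can be the space induced by a kernel over the parameters (Oliveira, 2026, Lemma 3.1).

Labels come from utilities $u_\tau(y)$ that are non-increasing in $\tau$, where $\tau$ ranges over an interval $\mathcal T\subseteq\mathbb R$. Examples are $\mathbb I[y\ge\tau]$ and $(y-\tau)_+$. Given an anchor $g_{t,0}\in\mathcal H$, such as a random initialization, and a factor $\lambda_t\ge\lambda_0>0$, the training loss is

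$$\mathcal L_{t,\tau}(g)=\frac{\lambda_t}{2}\|g-g_{t,0}\|^2+\sum_{i\le t}\ell\big(g(x_i),u_\tau(y_i)\big).\tag{1}$$

Dots denote derivatives of $\ell$ in its first argument.

**Assumption 1 (Loss).** On an interval containing all model outputs, $0<\alpha\le\ddot\ell(v,z)\le L$, and $\dot\ell(v,z)$ is non-increasing in $z$.

**Assumption 2 (Realizability).** For each $\tau\in\mathcal T$ there is $g_\tau\in\mathcal G$ such that $\dot\ell(g_\tau(x),u_\tau(y))$ is $\sigma_\ell^2$-sub-Gaussian under $P_x$, for every $x$.

Assumption 1 holds for the squared error, and for the cross-entropy with outputs in a compact subinterval of $(0,1)$. For the squared error and indicator labels, Assumption 2 says that the functions $x\mapsto P_x(y\ge\tau)$ belong to $\mathcal G$. One can then take $\sigma_\ell=1/2$.

### 2.3 Likelihood-free Bayesian optimization

For regret we consider indicator labels, whose acquisition function is $a_\tau(x)=P_x(y\ge\tau)$. After an initial design of $n\ge0$ points, a policy chooses a threshold $\tau_t$ and then a query $x_{t+1}$. Fix a level $p\in(0,1)$. The *empirical-quantile rule* takes $\tau_t$ to be the $\lceil pt\rceil$-th largest of $y_1,\dots,y_t$.

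The *acquisition regret* measures how well the policy solves the problems set by its own thresholds:

$$A_T=\sum_{t=n+1}^Te_t,\qquad e_t=\sup_x a_{\tau_{t-1}}(x)-a_{\tau_{t-1}}(x_t).$$

Call $q\in\mathbb R$ *attainable* if $a_q(x)\ge p$ for some $x$. The *quantile regret* at $q$ and the ordinary regret for the objective $f(x)=\int y\,dP_x$ are

$$Q_T(q)=\sum_{t=n+1}^T\big(p-a_q(x_t)\big)_+,\qquad R_T=\sum_{t=1}^T\big(\sup f-f(x_t)\big).$$

## 3 Self-normalized bounds for relabelled data

To cover general losses, we let labels $z_\tau(x,y)$ depend on the query as well. Define

$$m_\tau(x)=\int z_\tau(x,y)\,P_x(dy),\qquad S_t(\tau)=\sum_{i\le t}\big(z_\tau(x_i,y_i)-m_\tau(x_i)\big)\phi(x_i).$$

Suppose that $z_\tau(x,\cdot)-m_\tau(x)$ is $\sigma^2$-sub-Gaussian under $P_x$, for all $\tau$ and $x$. For one fixed $\tau$, the inequality of Abbasi-Yadkori (2012) gives $\|S_t(\tau)\|^2_{V_t^{-1}}\le\sigma^2(\Gamma_t+2\log(1/\delta))$ for all $t$, with probability at least $1-\delta$. Our main result is its uniform counterpart. All proofs are in Appendix B.

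**Theorem 3.1 (Uniform self-normalized bound).** *Assume in addition that $z_\tau(x,y)$ is non-increasing in $\tau\in\mathcal T$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $t\ge0$ and all $\tau$ with $m_\tau\in\mathcal H$:*

$$\|S_t(\tau)\|_{V_t^{-1}}^2\le6\lambda\|m_\tau\|^2+6\sigma^2\big(3\Gamma_t+2\log(1/\delta)\big).$$

The right-hand side involves only the realized queries and the norm at the selected threshold. The other functions $m_{\tau'}$ need not even belong to $\mathcal H$.

**Idea of the proof.** By monotonicity, a label can be indexed by its conditional mean rather than by $\tau$. This trades the threshold for a function in $\mathcal H$, over which we can place a Gaussian mixture. Perturbing the function changes the labels, but the true label is a *median* of the perturbed ones. Its distance from their average is thus at most the expected disagreement between two independent perturbations. That disagreement has a known conditional mean, so it can be included in the supermartingale.

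**Example.** For indicator labels, the kernel ridge estimate $\hat a_{t,\tau}=V_t^{-1}\sum_{i\le t}\mathbb I[y_i\ge\tau]\phi(x_i)$ satisfies $\hat a_{t,\tau}-a_\tau=V_t^{-1}(S_t(\tau)-\lambda a_\tau)$. If every $a_\tau$ has norm at most $B$, then with probability at least $1-\delta$, for all $t$ and $x$,

$$\sup_{\tau\in\mathbb R}|\hat a_{t,\tau}(x)-a_\tau(x)|\le\Big(\sqrt\lambda B+\sqrt{6\lambda B^2+\tfrac92\Gamma_t+3\log\tfrac1\delta}\Big)\|\phi(x)\|_{V_t^{-1}}.$$

This is a band of Dvoretzky–Kiefer–Wolfowitz type for the whole conditional distribution. It allows atoms and arbitrary tails, and its width has the same order as the standard interval for one conditional mean.

**Necessity of the conditions.** Neither monotonicity nor the norm term can be omitted.

**Proposition 3.2.** *Fix $t\ge1$ and $\lambda=1$. There is a problem on a finite domain, with $\Gamma_t\le1+\log(1+t)$, in which the following hold for every outcome.*

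*(a) For the window labels $\mathbb I[\tau\le y<\tau+1]$, $\tau\in[0,1]$, all $m_\tau$ have norm at most $1/2$, yet $\sup_\tau\|S_t(\tau)\|^2_{V_t^{-1}}\ge t^2/(4(t+1))$.*

*(b) For the labels $\mathbb I[y\ge\tau]$, all $m_\tau$ lie in $\mathcal H$, yet $\sup_\tau\|S_t(\tau)\|^2_{V_t^{-1}}\ge t^2/(16(t+1))$.*

## 4 On the cumulative regret under moving thresholds

### 4.1 Generalization error bounds

Take $\lambda=\lambda_0/\alpha$ in the definitions of $V_t$ and $\Gamma_t$, and let $H_t=\lambda_tI+\alpha\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$.

**Theorem 4.1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the following holds for all $t\ge0$ and $\tau\in\mathcal T$. Every $\hat g\in\mathcal G$ with $\mathcal L_{t,\tau}(\hat g)\le\mathcal L_{t,\tau}(g_\tau)$ satisfies*

$$|\hat g(x)-g_\tau(x)|\le2\beta_{t,\tau}\|\phi(x)\|_{H_t^{-1}}\qquad\forall x\in\mathcal X,$$

*where*

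$$\beta_{t,\tau}=\sqrt{\lambda_t}\,\|g_\tau-g_{t,0}\|+\sqrt{\frac{6L^2\lambda_0}{\alpha^2}\|g_\tau\|^2+\frac{6\sigma_\ell^2}{\alpha}\Big(3\Gamma_t+2\log\frac1\delta\Big)}.$$

Compared with Theorem 4.1 of Oliveira (2026), the noise term has larger numerical constants and one extra summand, which does not grow with $t$. In return, $\tau$ may be any function of the data.

### 4.2 Optimistic thresholds

From now on we use indicator labels with $\mathcal T=\mathbb R$, the loss $\ell(v,z)=(v-z)^2/2$, and $\lambda_t=\lambda=1$. We assume that $k(x,x)\le1$, that $a_\tau\in\mathcal G$ for all $\tau$, and that all models and anchors have norm at most $B$.

Let $\hat g_{t,\tau}$ minimize (1) over $\mathcal G$, with the same minimizer used for thresholds that induce the same labelling. Define

$$\beta_t=2B+\sqrt{6B^2+\tfrac92\Gamma_t+3\log\tfrac1\delta},\qquad U_{t,\tau}(x)=\hat g_{t,\tau}(x)+2\beta_t\|\phi(x)\|_{V_t^{-1}}.$$

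The *optimistic policy* queries $x_{t+1}\in\arg\max_xU_{t,\tau_t}(x)$ for $t\ge n$. It can be combined with any threshold rule.

Call $\tau$ *plausible* if $\max_xU_{t,\tau}(x)\ge p$. The *optimistic rule* takes a plausible threshold with the fewest positive labels, or any threshold if none is plausible. It has at most $t+1$ labellings to compare.

**Theorem 4.2 (Regret of the optimistic policy).** *With probability at least $1-\delta$, for all $T>n$:*

*(a) under any threshold rule, $A_T\le4\beta_T\sqrt{2T\Gamma_T}$;*

*(b) under the optimistic rule, $Q_T(q)\le4\beta_T\sqrt{2T\Gamma_T}$ for every attainable $q$.*

**Remark 1.** Suppose that $y=f(x)+\epsilon$ with i.i.d. noise, that $f$ attains its maximum, and that $\mathbb P[\epsilon\ge q_0]=p$. Then $q=\max f+q_0$ is attainable. If the noise density is at least $c>0$ on $[q_0,q_0+\eta]$, then $p-a_q(x)\ge c\min\{\max f-f(x),\eta\}$. For bounded $f$, part (b) therefore bounds ordinary regret too, whatever the tails of the noise.

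### 4.3 Empirical-quantile thresholds

Part (a) applies to the empirical-quantile rule, but small acquisition regret need not mean good optimization. The policy may favour points that only just beat the current threshold. Their observations then hold the quantile down until enough better ones have accumulated, so each advance of the threshold takes geometrically longer.

Write $H^s_{\rm per}$ for the periodic Sobolev space of order $s$ on $[0,1]$.

**Theorem 4.3 (Nearly linear regret).** *Fix $p\in(0,1)$ and an integer $s\ge1$. There are atomless laws $(P_x)_{x\in[0,1]}$ on $[-2,2]$ with the following properties.*

*(a) The functions $a_\tau$ are uniformly bounded in $H^s_{\rm per}$. The value $q=1$ is attainable, and $0\le p-a_1(x)\le\max f-f(x)\le2(p-a_1(x))$ for all $x$.*

*(b) For all $C\ge0$, $\zeta<1$ and $\delta\in(0,1)$, there is $n_0$ such that the following holds. Let any policy start from $n\ge n_0$ i.i.d. uniform points and use the empirical-quantile rule. Then, with probability at least $1-\delta$,*

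$$A_t\le Ct^\zeta\ \text{ for all }t>n\quad\Longrightarrow\quad\liminf_{T\to\infty}\frac{(\log T)^{2s}}{T}R_T>0.$$

The case $C=0$ is a policy that knows the acquisition function and maximizes it exactly. The theorem also separates the two threshold rules for one and the same learner.

**Corollary 4.4.** *Take the problem above with $s\ge2$. Let $\mathcal H=H^s_{\rm per}$, normalized so that $k(x,x)=1$, and let $\mathcal G$ be a closed ball about zero containing all $a_\tau$. Run the optimistic policy from a sufficiently large uniform design.*

- *Under the empirical-quantile rule, $R_T\in\Omega(T/(\log T)^{2s})$ with probability at least $1-2\delta$.*
- *Under the optimistic rule, $R_T\in\widetilde O(T^{1/2+1/(2s)})$ with probability at least $1-\delta$.*

## 5 Related work

The closest results are the fixed-label bounds of Oliveira (2026) and Oliveira et al. (2022). The optimistic policy follows BORE++ from the latter paper, which analyses it at a fixed threshold. When the conditional laws vary in a Lipschitz way over a bounded range of thresholds, uniformity can also be obtained from a grid and a union bound, as in the covering argument of Jin et al. (2020). Theorem 3.1 needs no such regularity and has no discretization term.

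Howard and Ramdas (2022) give time-uniform distribution bands for i.i.d. data. Under arbitrary dependence, Mineiro and Howard (2023) and Hultberg et al. (2026) give bands for the running average of the conditional distribution functions. Their widths depend, respectively, on smoothness and on the depth of a search tree built from the observations. Zhang et al. (2024) estimate conditional distribution functions under adaptive designs when these are mixtures of known basis distributions. Here the dependence on the threshold is unrestricted, and the band applies at unqueried inputs.

Our proof uses the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori, 2012) with a Gaussian change of measure, as in Catoni and Giulini (2017). The disagreement between two posterior draws is a familiar quantity in the analysis of majority votes (Lacasse et al., 2006). Proposition 3.2 adapts the classical bisection obstruction for thresholds (Rakhlin et al., 2015). Optimism over quantiles appears in Szörényi et al. (2015) for finitely many arms and in Torossian et al. (2019) for hierarchical partitions.

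## 6 Discussion and limitations

Relabelling along a monotone family does not harm estimation, and no stability argument is needed to prove it. The harm comes from the particular rule that moves the threshold. The uniform confidence bound supplies a replacement for that rule.

We have not optimized the constants or the dependence on $\|m_\tau\|$ in Theorem 3.1. Theorem 4.1 requires realizability throughout $\mathcal T$ and a fit at least as good as the true model. Theorem 4.2 uses explicit confidence widths, so it does not cover exploration by random initialization alone.

The lower bound uses noise whose law depends on the query. With i.i.d. noise of full support, the exact acquisition maximizer is optimal at every threshold (Oliveira et al., 2022, Lemma 1). Families with several thresholds, such as those in multi-objective problems, remain open. Proposition 3.2 shows that finite VC dimension will not be enough for them.

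## Appendix A. Auxiliary results

**Lemma A.1 (Indexing labels by their mean).** *In the setting of Theorem 3.1, let $\mathcal T=[\underline\tau,\overline\tau]$. There is a measurable function $Z(v,x,y)$, defined for $v\in\mathbb R$ and of at most linear growth in $v$, such that:*

1. *$Z(v,x,y)$ is non-decreasing in $v$;*
2. *$Z(v,x,\cdot)-v$ is $\sigma^2$-sub-Gaussian under $P_x$;*
3. *$Z(v,x,y)\le z_\tau(x,y)\le Z(v',x,y)$ whenever $v<m_\tau(x)<v'$.*

*Proof.* Suppress $x$ and $y$. Let $z_{\tau-}\ge z_\tau\ge z_{\tau+}$ be the one-sided limits in $\tau$, with $z_{\underline\tau-}=z_{\underline\tau}$ and $z_{\overline\tau+}=z_{\overline\tau}$. By dominated convergence their means are $m_{\tau\pm}$. By Fatou's lemma they are $\sigma^2$-sub-Gaussian after centring.

For $v\in[m_{\overline\tau},m_{\underline\tau}]$, let $\tau(v)=\inf\{\tau:m_\tau\le v\}$, so that $m_{\tau(v)+}\le v\le m_{\tau(v)-}$. Writing $\tau=\tau(v)$, define $Z(v)$ to be:

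- $z_\tau$, if $v=m_\tau$;
- the convex combination of $z_\tau$ and $z_{\tau-}$ with mean $v$, if $v>m_\tau$;
- the convex combination of $z_\tau$ and $z_{\tau+}$ with mean $v$, if $v<m_\tau$.

Set $Z(v)=z_{\underline\tau}+v-m_{\underline\tau}$ for $v>m_{\underline\tau}$, and $Z(v)=z_{\overline\tau}+v-m_{\overline\tau}$ for $v<m_{\overline\tau}$. The infimum and the limits can be taken along countable sets, so $Z$ is jointly measurable.

Property 2 follows from convexity of the exponential. Properties 1 and 3 are immediate on the two outer ranges, so consider the middle range.

For property 1, $Z$ is non-decreasing wherever $\tau(v)$ is constant. If $v<v'$ and $\tau(v)>\tau(v')$, then $Z(v)\le z_{\tau(v)-}\le z_{\tau(v')+}\le Z(v')$.

For property 3, $v<m_\tau$ implies $\tau(v)\ge\tau$. If $\tau(v)>\tau$, then $Z(v)\le z_{\tau(v)-}\le z_\tau$. If $\tau(v)=\tau$, then $Z(v)$ lies between $z_{\tau+}$ and $z_\tau$. Likewise, $v'>m_\tau$ implies $\tau(v')\le\tau$, and the same two cases give $Z(v')\ge z_\tau$. ∎

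**Lemma A.2.** *If $X,X'$ are i.i.d. and integrable with median $z$, then $|z-\mathbb EX|\le\mathbb E|X-X'|$.*

*Proof.* A median minimizes $c\mapsto\mathbb E|X-c|$. Conditioning on $X'$ gives $\mathbb E|X-X'|\ge\mathbb E|X-z|\ge|\mathbb EX-z|$. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 3.1

It suffices to treat compact $\mathcal T$. In general, exhaust $\mathcal T$ by increasing compact intervals and take the limit superior of the corresponding events, which also has probability at least $1-\delta$.

**A supermartingale.** Let $Z_i(v)=Z(v,x_i,y_i)$ be given by Lemma A.1, and put $\xi_i(v)=Z_i(v)-v$. For real $h,v,v'$, define

$$D_i(h,v,v')=\frac h2\big(\xi_i(v)+\xi_i(v')\big)+|h|\big(|Z_i(v)-Z_i(v')|-|v-v'|\big).$$

This is symmetric in $v$ and $v'$. For $v\ge v'$, monotonicity of $Z_i$ gives

$$D_i=\Big(\frac h2+|h|\Big)\xi_i(v)+\Big(\frac h2-|h|\Big)\xi_i(v').$$

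The absolute values of the two coefficients sum to $2|h|$. Convexity of the exponential and property 2 therefore yield

$$\mathbb E\big[e^{D_i(h,v,v')-2\sigma^2h^2}\mid\mathfrak F_{i-1}\big]\le1.\tag{2}$$

Let $\Pi_t$ be the law of three independent centred Gaussian vectors $(h_i),(v_i),(v_i')\in\mathbb R^t$. The first has covariance $K_t/(6\sigma^2\lambda)$, and the other two have covariance $2\sigma^2K_t/\lambda$. Set

$$M_t=\int e^{\Psi_t}\,d\Pi_t,\qquad\Psi_t=\sum_{i\le t}\big(D_i(h_i,v_i,v_i')-2\sigma^2h_i^2\big).$$

The law $\Pi_t$ is $\mathfrak F_{t-1}$-measurable and has marginal $\Pi_{t-1}$. By (2) and Tonelli's theorem, $M_t$ is a non-negative supermartingale with $M_0=1$. Ville's inequality shows that, with probability at least $1-\delta$, we have $M_t\le1/\delta$ for all $t$. This event does not involve $\tau$, and the rest of the proof is deterministic.

**A change of measure.** Fix an outcome in this event, a time $t$, and $\tau$ with $m_\tau\in\mathcal H$. Let $E=\operatorname{span}\{\phi(x_i):i\le t\}$. Write $V$ for the restriction of $V_t$ to $E$, put $S=S_t(\tau)$, and let $\bar m$ be the projection of $m_\tau$ onto $E$.

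We can realize $\Pi_t$ by evaluating at $x_1,\dots,x_t$ three functions $(h,v,v')\in E^3$ with law

$$\Pi=\mathcal N\Big(0,\frac{I}{6\sigma^2\lambda}\Big)\otimes\mathcal N\Big(0,\frac{2\sigma^2I}{\lambda}\Big)^{\otimes2}.$$

Let $\bar h=V^{-1}S/(6\sigma^2)$, and consider instead

$$\nu=\mathcal N\Big(\bar h,\frac{V^{-1}}{6\sigma^2}\Big)\otimes\mathcal N\big(\bar m,2\sigma^2V^{-1}\big)^{\otimes2}.$$

Put $d=\sum_{i\le t}\|\phi(x_i)\|_{V^{-1}}^2=\operatorname{tr}(I-\lambda V^{-1})$. Since $\log\det(V/\lambda)=\Gamma_t$, the formula for Gaussian relative entropy gives

$$\mathrm{KL}(\nu\|\Pi)=3\sigma^2\lambda\|\bar h\|^2+\frac{\lambda\|\bar m\|^2}{2\sigma^2}+\frac32(\Gamma_t-d).\tag{3}$$

**Recovering the true labels.** Fix $i$ with $\phi(x_i)\ne0$, since the other indices contribute nothing. Under $\nu$, the variables $v_i,v_i'$ are i.i.d. non-degenerate Gaussians with mean $m_\tau(x_i)$, independent of $h_i$. By property 3, $z_i:=z_\tau(x_i,y_i)$ is a median of $Z_i(v_i)$. Lemma A.2 and $\mathbb E_\nu|h_i|\ge|\bar h(x_i)|$ give

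$$\bar h(x_i)\,\mathbb E_\nu Z_i(v_i)+\mathbb E_\nu|h_i|\;\mathbb E_\nu|Z_i(v_i)-Z_i(v_i')|\ge\bar h(x_i)z_i.$$

Using also $|h_i||v_i-v_i'|\le\sigma^2h_i^2+(v_i-v_i')^2/(4\sigma^2)$, we obtain

$$\mathbb E_\nu D_i\ge\bar h(x_i)\big(z_i-m_\tau(x_i)\big)-\sigma^2\mathbb E_\nu h_i^2-\frac{\mathbb E_\nu(v_i-v_i')^2}{4\sigma^2}.$$

Now $\sum_i\mathbb E_\nu h_i^2=\sum_i\bar h(x_i)^2+d/(6\sigma^2)$ and $\sum_i\mathbb E_\nu(v_i-v_i')^2=4\sigma^2d$. Summing over $i$ gives

$$\mathbb E_\nu\Psi_t\ge\langle\bar h,S\rangle-3\sigma^2\sum_{i\le t}\bar h(x_i)^2-\frac32d.\tag{4}$$

By Jensen's inequality, $\log M_t\ge\mathbb E_\nu\Psi_t-\mathrm{KL}(\nu\|\Pi)$. The terms in $d$ cancel between (3) and (4), leaving

$$\log\frac1\delta\ge\langle\bar h,S\rangle-3\sigma^2\|\bar h\|_V^2-\frac{\lambda\|\bar m\|^2}{2\sigma^2}-\frac32\Gamma_t=\frac{\|S\|^2_{V^{-1}}}{12\sigma^2}-\frac{\lambda\|\bar m\|^2}{2\sigma^2}-\frac32\Gamma_t.$$

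Rearranging and using $\|\bar m\|\le\|m_\tau\|$ proves the theorem. ∎

### B.2 Proof of Proposition 3.2

Take $\mathcal X=\{j2^{-t}:0<j<2^t\}$, $k(x,x')=1+\mathbb I[x=x']/t$ and $P_x=(\delta_x+\delta_{x+1})/2$. Every function on $\mathcal X$ belongs to $\mathcal H$, and the constant function $\mathbf1$ has norm at most $1$.

Start from the interval $(0,1]$ and always query the midpoint $x_i$ of the current interval $(l,r]$. Keep $(l,x_i]$ if $y_i=x_i$, and keep $(x_i,r]$ otherwise. The queries are distinct, so

$$e^{\Gamma_t}\le(1+1/t)^t(1+t)\le e(1+t).$$

For any $\tau\in[0,1]$, exactly one of $x$ and $x+1$ lies in $[\tau,\tau+1)$. The window labels therefore have $m_\tau\equiv1/2$. If $\tau$ is the right endpoint of the final interval, all $t$ observations lie in its window, so $\langle\mathbf1,S_t(\tau)\rangle=t/2$. Since $\|\mathbf1\|_{V_t}^2\le1+t$, the Cauchy–Schwarz inequality gives (a).

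The window label equals $\mathbb I[y\ge\tau]-\mathbb I[y\ge\tau+1]$. One of these two centred sums thus has absolute value at least $t/4$, which gives (b). ∎

### B.3 Proof of Theorem 4.1

The function $v\mapsto\int\dot\ell(v,u_\tau(y))P_x(dy)$ is strictly increasing and vanishes at $g_\tau(x)$. It is also non-decreasing in $\tau$. Hence $g_\tau(x)$ is non-increasing in $\tau$.

By Assumption 1, $v-\dot\ell(v,z)/L$ is non-decreasing in both arguments. The labels

$$z_\tau(x,y)=g_\tau(x)-L^{-1}\dot\ell\big(g_\tau(x),u_\tau(y)\big)$$

are therefore non-increasing in $\tau$. They have mean $m_\tau=g_\tau$ and sub-Gaussian parameter $\sigma=\sigma_\ell/L$. We work on the event of Theorem 3.1 for these labels.

Let $\Delta=\hat g-g_\tau$ and $G=\lambda_t(g_\tau-g_{t,0})-LS_t(\tau)$. Strong convexity of $\ell$ gives

$$0\ge\mathcal L_{t,\tau}(\hat g)-\mathcal L_{t,\tau}(g_\tau)\ge\langle G,\Delta\rangle+\tfrac12\|\Delta\|_{H_t}^2,$$

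so $\|\Delta\|_{H_t}\le2\|G\|_{H_t^{-1}}$. Since $H_t\succeq\lambda_tI$ and $H_t\succeq\alpha V_t$,

$$\|G\|_{H_t^{-1}}\le\sqrt{\lambda_t}\,\|g_\tau-g_{t,0}\|+L\alpha^{-1/2}\|S_t(\tau)\|_{V_t^{-1}}\le\beta_{t,\tau}.$$

Finally, $|\Delta(x)|\le\|\Delta\|_{H_t}\|\phi(x)\|_{H_t^{-1}}$. ∎

### B.4 Proof of Theorem 4.2

Put $w_t(x)=4\beta_t\|\phi(x)\|_{V_t^{-1}}$. Theorem 4.1 with $\alpha=L=1$ and $\sigma_\ell=1/2$ shows that, with probability at least $1-\delta$,

$$a_\tau(x)\le U_{t,\tau}(x)\le a_\tau(x)+w_t(x)\qquad\forall\,t,\tau,x.\tag{5}$$

Since $x_{t+1}$ maximizes $U_{t,\tau_t}$, it follows that $e_{t+1}\le w_t(x_{t+1})$ under any threshold rule.

Now use the optimistic rule, and let $q$ be attainable. By (5), $q$ is plausible, so $\tau_t$ has no more positive labels than $q$. Consequently $\tau'=\max\{\tau_t,q\}$ induces the same labelling as $\tau_t$, and

$$p\le U_{t,\tau_t}(x_{t+1})=U_{t,\tau'}(x_{t+1})\le a_{\tau'}(x_{t+1})+w_t(x_{t+1})\le a_q(x_{t+1})+w_t(x_{t+1}).$$

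It remains to sum the widths. The numbers $\omega_t=\|\phi(x_{t+1})\|^2_{V_t^{-1}}$ lie in $[0,1]$, and the matrix determinant lemma gives $\sum_{t<T}\log(1+\omega_t)=\Gamma_T$. Thus $\sum_{t<T}\omega_t\le2\Gamma_T$. As $\beta_t$ is non-decreasing, the Cauchy–Schwarz inequality yields $\sum_{t<T}w_t(x_{t+1})\le4\beta_T\sqrt{2T\Gamma_T}$. ∎

### B.5 Proof of Theorem 4.3

**Construction.** Let $\psi$ be a smooth function with compact support in $(0,1)$, with $0\le\psi\le1$ and $\max\psi=1$. For $j\ge1$, let $\psi_j$ be its affine copy on $I_j=(\frac1{j+1},\frac1j)$. Set

$$\varepsilon_j=\min\{p,1-p\}\,|I_j|^s,\qquad b=\sum_j\varepsilon_j\psi_j,\qquad r_j=-\frac12-\frac1{2j}.$$

For $x\in I_j$, define

$$P_x=(p-b(x))\,\mathrm{Unif}[1,2]+2b(x)\,\mathrm{Unif}[r_j,r_{j+1}]+(1-p-b(x))\,\mathrm{Unif}[-2,-1].$$

At all other points $b(x)=0$, and we use the same formula without the middle term.

Each acquisition function has the form

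$$a_\tau=\bar a_\tau+\sum_jc_j(\tau)\,\varepsilon_j\psi_j,$$

with a constant $\bar a_\tau\in[0,1]$ and $|c_j(\tau)|\le2$. The supports are disjoint and $\|\varepsilon_j\psi_j\|^2_{H^s}\in O(|I_j|)$, so the Sobolev norms are uniformly bounded. Also $a_1=p-b$, and for $x\in I_j$,

$$f(x)=\tfrac32(2p-1)+(r_j+r_{j+1})\,b(x).$$

Since $r_j+r_{j+1}\in[-2,-1]$, we have $b\le\max f-f\le2b$. This proves (a).

For (b) we need the coefficients in two ranges:

- For $\tau\in[-\frac32,-1]$, we have $c_j(\tau)=\tau+2$ for every $j$.
- For $\tau\in[-1,1]$, we have $\bar a_\tau=p$ and $|c_j(\tau)|\le1$. Moreover $c_j(\tau)=1$ if $\tau\le r_j$, and $c_j(\tau)=-1$ if $\tau\ge r_{j+1}$.

**A likely event.** An observation from the uniform design is at least $r_2$ with probability $p-\kappa$, where

$$\kappa=\int_{I_1}b-\sum_{j\ge2}\int_{I_j}b\ \ge\ \frac{\varepsilon_1-\varepsilon_2}{2}\int\psi>0.$$

Consider the following conditions:

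1. At most $(p-\kappa/2)n$ of the initial observations are at least $r_2$.
2. For all $t\ge n$, we have $\tau_t\ge-3/2$.
3. For all $t>n$ and $1\le j\le t+1$, we have $\sum_{i=n+1}^t\big(\mathbb I[y_i\ge r_j]-a_{r_j}(x_i)\big)\le t^{2/3}$.

Note that $a_{-3/2}\ge(1+p)/2$. By the Azuma–Hoeffding inequality, the probability that any condition fails is at most

$$e^{-\kappa^2n/2}+\sum_{t\ge n}e^{-(1-p)^2t/2}+\sum_{t>n}(t+1)e^{-2t^{1/3}}.$$

This is below $\delta$ for large $n$, whatever the policy. Assume from now on that all three conditions hold and that $A_t\le Ct^\zeta$ for all $t>n$. We may take $\zeta\ge2/3$.

**Queries made below a given level.** Put $W_t=\sum_{i=n+1}^tb(x_i)$ and $t_1=n$. For $j\ge2$, let $t_j=\inf\{t\ge n:\tau_t\ge r_j\}$. These times are non-decreasing, and $t_2>n$ by condition 1.

Suppose that $n<i\le t_j$. Then $\tau=\tau_{i-1}$ lies in $[-3/2,r_j)$. With $\theta=\min\{1,\tau+2\}\ge1/2$, we have $c_j(\tau)=\theta$ and $c_l(\tau)\le\theta$ for all $l$. Hence $e_i\ge\theta(\varepsilon_j-b(x_i))$, which implies

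$$b(x_i)\ge\varepsilon_j-2e_i.\tag{6}$$

If $x_i\in I_1\cup\dots\cup I_j$, then $a_{r_{j+1}}(x_i)-p=-b(x_i)$. Otherwise $b(x_i)\le\varepsilon_{j+1}$, and (6) gives

$$2e_i\ge\varepsilon_j-\varepsilon_{j+1}\ge2\varepsilon_{j+1}/j,$$

so that $b(x_i)\le je_i$. In both cases,

$$a_{r_{j+1}}(x_i)-p\le-b(x_i)+2je_i\qquad(n<i\le t_j).\tag{7}$$

**The threshold advances slowly.** We prove by induction that $t_j\ge(3/2)^j$ for all $j\ge2$.

Let $j\ge1$ and suppose that $t=t_{j+1}$ is finite. We have $j\le t$, trivially for $j=1$ and by the induction hypothesis otherwise. Condition 3 therefore applies to $r_{j+1}$ at time $t$.

At least $pt$ of the first $t$ observations are at least $r_{j+1}$. We bound their number using conditions 1 and 3, inequality (7) for $n<i\le t_j$, and $a_{r_{j+1}}-p\le b$ for $i>t_j$. This gives

$$0\le-\frac{\kappa n}2+W_t-2W_{t_j}+2jA_t+t^{2/3}.\tag{8}$$

To absorb the last two terms, set

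$$C_j=(2j+1)(C+1),\qquad B_j=C_j\,(3C_j/\varepsilon_{j+1})^{\zeta/(1-\zeta)}.$$

Both grow polynomially in $j$, and $C_ju^\zeta\le\varepsilon_{j+1}u/3+B_j$ for all $u\ge0$. Summing (6) at level $j+1$ gives $\varepsilon_{j+1}(t-n)\le W_t+2A_t$. Since $t^\zeta\le n^\zeta+(t-n)^\zeta$, it follows that

$$2jA_t+t^{2/3}+\tfrac23A_t\le C_jt^\zeta\le C_jn^\zeta+B_j+\tfrac13W_t+\tfrac23A_t.$$

Substituting into (8) yields

$$W_{t_{j+1}}\ge\tfrac32W_{t_j}+\tfrac38\kappa n-\tfrac34\big(C_jn^\zeta+B_j\big).$$

We iterate this from $W_{t_1}=0$ and keep only the first of the positive terms:

$$\Big(\frac23\Big)^{j+1}W_{t_{j+1}}\ge\frac{\kappa n}{6}-\sum_{l\ge1}\Big(\frac23\Big)^{l+1}\big(C_ln^\zeta+B_l\big).$$

The series is $O(n^\zeta)$, with a constant depending only on $p,s,C,\zeta$. For large $n$, the right-hand side is thus at least $1$, independently of $j$. As $b\le1$, we conclude that $t_{j+1}\ge W_{t_{j+1}}\ge(3/2)^{j+1}$. This completes the induction.

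**Conclusion.** For $T>n$, take $j=\lceil\log_{3/2}T\rceil$, so that $t_j\ge T$. Summing (6) gives

$$R_T\ge W_T\ge\varepsilon_j(T-n)-2CT^\zeta.$$

Since $\varepsilon_j\ge\min\{p,1-p\}(j+1)^{-2s}$, part (b) follows. ∎

### B.6 Proof of Corollary 4.4

If a kernel has uniformly bounded Mercer eigenfunctions and eigenvalues $O(m^{-\beta})$ with $\beta>1$, then $\Gamma_T\in O(T^{1/\beta}\log^{1-1/\beta}T)$ uniformly over designs (Vakili et al., 2021). The periodic Sobolev kernel has trigonometric eigenfunctions and $\beta=2s$. The bound in Theorem 4.2 is therefore $\widetilde O(T^{1/2+1/(2s)})$, with constants independent of $n$.

Under the empirical-quantile rule, Theorem 4.2(a) verifies the hypothesis of Theorem 4.3(b) with $\zeta=4/5$. A union bound gives the first claim.

Under the optimistic rule, Theorem 4.3(a) gives $R_T\le2n+2Q_T(1)$, and Theorem 4.2(b) gives the second claim. ∎
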